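# Generalized Online Routing: The Exact Value of Advanced Information Under Precedence Constraints

Claude

*Autonomous unpublished manuscript*

We study online routing with $m$ unit-speed servers that must serve all requests and return to the origin as early as possible. Each request is announced $a$ time units before its release date, where $a$ is at least $\alpha$ times the optimal cost without release dates. For single-city requests, Jaillet and Wagner bound the competitive ratio above by $2-\alpha/(1+\alpha)$ and below by $2/(1+\alpha)$. The lower bound is vacuous for $\alpha\ge1$.

We show that, when requests carry precedence constraints, the optimal competitive ratio is exactly $2-\alpha/(1+\alpha)$ for every $\alpha\ge0$ and every $m$. The upper bound is attained by a deterministic algorithm that solves offline problems exactly and may restart unfinished requests. The lower bound holds for randomized algorithms, already on the half-line, and uses requests with many cities.

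We then show that two cities per request suffice when the fleet is large. For the uncapacitated dial-a-ride problem without transfers on general metric spaces, the optimal ratio tends to the same value as $m\to\infty$, if an additive term proportional to the radius of the instance is allowed.

*Subject classifications:* analysis of algorithms: lower bounds; transportation: vehicle routing; online optimization.

## 1. Introduction

A dispatcher who hears of requests before they become available should plan better than one who does not. To quantify the benefit, the notice must be compared with the size of the instance. Jaillet and Wagner (2006, 2008) compare it with $Z^{r=0}$, the time in which the fleet could serve all requests if release dates were ignored. With notice $\alpha Z^{r=0}$ and no other augmentation, they place the optimal competitive ratio of the online traveling salesman problem (TSP) between

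$$
\frac{2}{1+\alpha}\qquad\text{and}\qquad 2-\frac{\alpha}{1+\alpha}. \tag{1}
$$

These bounds describe very different situations. The lower bound leaves open that a notice of $Z^{r=0}$ is as good as complete knowledge of the future. The upper bound still concedes 50% at that point, and it reaches 1 for no finite notice.

Jaillet and Wagner (2008) also introduce a generalized problem in which a request consists of several cities subject to precedence constraints. Without notice, these constraints leave the optimal deterministic ratio at 2. They do not combine precedence constraints with notice. We do so here, and we find that the upper bound in (1) is then exact over the whole range of $\alpha$.

### 1.1. Literature Review

Ausiello et al. (2001) introduced the Plan-At-Home (PAH) algorithm and proved that its ratio of 2 is optimal among deterministic algorithms for the online TSP on general metric spaces. The optimal deterministic ratio is $3/2$ on the half-line (Blom et al. 2001) and about $1.64$ on the line (Bjelde et al. 2021). Chen et al. (2019) consider randomized algorithms on the line. Ascheuer et al. (2000) and Feuerstein and Stougie (2001) study the online dial-a-ride problem. The former obtain the ratio 2, also for several servers, and analyze the IGNORE strategy that we use below.

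The closest work to ours is that of Jaillet and Wagner. Their 2006 paper introduces disclosure dates for one server. Theorems 7 and 8 of their 2008 paper, the latter taken at unit speed, give (1) for $m$ servers. Allulli et al. (2008) study time lookahead. Srour and Zuidwijk (2008) and Bampis et al. (2022) consider early knowledge of locations. We know of no published lower bound for these makespan problems that stays above 1 for all $\alpha$.

Our constructions draw on several older ideas. Charikar et al. (1997) related the offline precedence-constrained TSP to the shortest common supersequence problem. Hardness proofs for that problem encode covering problems in words (Maier 1978, Jiang and Li 1995). Gradually eliminating candidate solutions is a familiar device in online set cover (Alon et al. 2009), and we treat randomized algorithms by averaging, following Yao (1977). The analysis in §4.2 is in the spirit of dictatorship tests (e.g., Håstad 2001).

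### 1.2. Our Contributions

We first determine the optimal competitive ratio with precedence constraints. It equals $2-\alpha/(1+\alpha)$ for all $\alpha\ge0$ and $m\ge1$, with or without randomization. A ratio of $1+\epsilon$ therefore requires $\alpha\ge1/\epsilon-1$, whereas the lower bound in (1) never asks for more than $\alpha=1$. The hard instances lie on the half-line, and their requests are long chains of cities.

We in fact determine the worst-case additive loss. If $Z^*$ is the optimal offline cost, the loss is

$$
\min\{Z^{r=0},\,(Z^*-a)^+\},
$$

and it is asymptotically attained for all proportions among $Z^*$, $Z^{r=0}$, and $a$. The upper bound is an adaptation of the PAH analyses cited above. The new part is the lower bound.

Next, we prove the same lower bound for requests consisting of one pickup and one delivery. This result needs a large fleet of uncapacitated servers, with both cities of a request visited by the same server. It determines the optimal ratio of the online dial-a-ride problem with notice in the limit $m\to\infty$, up to an additive term proportional to the radius.

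Both results rest on sets of requests that can be served by any one of several schedules, while partial executions of different schedules do not combine usefully. Such sets need more than one city per request. We do not close the gap in (1) for single-city requests.

**Outline.** Section 2 contains the model and the upper bounds. In §3, we state the lower bound and reduce it to the existence of certain gadgets, which we construct in §4. Section 5 lists open questions.

## 2. Generalized Online Routing with Advanced Information

### 2.1. Routing Problems

We work in a metric space $(\mathcal M,d)$ in which any two points are joined by a path whose length is their distance. At time 0, there are $m$ servers at an origin $o$. They move at speed at most 1, and the online and offline fleets are identical.

An instance is a finite set of requests. Request $i$ has a release date $r_i$ and a finite, partially ordered set of cities. Its cities must be served at or after $r_i$, in an order consistent with the partial order. Service is instantaneous, and cities may share a location. A totally ordered request is called a *chain*. Cities may also have demands, with a capacity limiting the demand that a server meets between visits to $o$. Our upper bounds allow capacities, and our lower bounds do not use them. The cost is the time at which all requests have been served and all servers are back at $o$.

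For $m>1$ there are two natural service rules. Under *shared service*, different servers may serve the cities of a request. Under *dedicated service*, one server must serve them all. Under either rule, a partly served request may be abandoned and later served from the beginning. By the *dial-a-ride problem* we mean dedicated service of two-city chains with abandonment forbidden. In particular, there are no transfers between servers.

The online algorithm learns of request $i$ at the disclosure date $q_i=(r_i-a)^+$, where $a\ge0$ is the *notice*. We use the following notation:

- $Z^A$ is the cost of algorithm $A$, and $Z^*$ is the optimal offline cost.
- $Z^{r=0}$ is the optimal cost when all release dates are set to zero.
- $R$ is the *radius*, the largest distance from $o$ to a city.

Algorithm $A$ is *$c$-competitive at notice level $\alpha$* if $\mathbb E[Z^A]\le cZ^*$ on every instance with $a\ge\alpha Z^{r=0}$. The instance is fixed before the algorithm makes its random choices. Running time is not restricted.

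### 2.2. Online Algorithms

The first algorithm combines PAH-G and PAH-m-dd of Jaillet and Wagner (2008). Unlike PAH-m-dd, it keeps every server on its route in Step (2b).

**Algorithm 1 (PAH-G-dd)**

(1) Suppose that no plan is running, the whole fleet is at $o$, and some disclosed requests are unfinished. Start a *plan*: a schedule that serves these requests from the beginning, respects their release dates, and brings the fleet back as early as possible. Requests disclosed at this instant are included.

(2) Suppose that request $i$ is disclosed during a plan. Let $\delta_i$ be the largest distance from $o$ to one of its cities, and let $x$ be the largest distance from $o$ to a server.

 (a) If $\delta_i\ge x$, cancel the plan and send all servers to $o$ along shortest paths.

 (b) If $\delta_i<x$, continue the plan.

**Algorithm 2 (IGNORE-dd)**

Apply Step (1) of Algorithm 1, and run every plan to completion.

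IGNORE-dd never abandons a request, so it also applies to the dial-a-ride problem.

**Theorem 1.** *Let $\Delta=\min\{Z^{r=0},(Z^*-a)^+\}$. Under either service rule, PAH-G-dd has cost at most $Z^*+\Delta$, and IGNORE-dd has cost at most $Z^*+\Delta+R$. If $a\ge\alpha Z^{r=0}$, then $\Delta\le Z^*/(1+\alpha)$.*

**Proof.** Let the last plan start at time $f$.

Suppose first that $f$ is a disclosure date or the end of a return under Step (2a). Every disclosure date is at most $(Z^*-a)^+$. A return caused by request $i$ has $q_i>0$ and ends by time $q_i+\delta_i=r_i+\delta_i-a\le Z^*-a$. Hence $f\le(Z^*-a)^+$. One feasible plan delays the optimal offline schedule by $f$. Another waits until time $Z^*$, when all requests have been released, and then takes at most $Z^{r=0}$. The cost is therefore at most $Z^*+\Delta$.

Otherwise, the preceding plan started at some time $s$ and was completed at $f$. Its requests were released by time $s+a$, so

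$$
f\le s+\min\{Z^*,\,a+Z^{r=0}\}\le s+a+\Delta.
$$

The set $J$ of requests in the last plan was disclosed during $(s,f)$. Restrict the optimal offline schedule to $J$. Consider a server whose first service in this schedule is at time $t$, at a city $l$ of request $i$. For PAH-G-dd, Step (2b) gives $d(o,l)\le\delta_i<q_i-s$, and $t\ge q_i+a$. Thus

$$
f+d(o,l)\le q_i+a+\Delta\le t+\Delta.
$$

Every server can therefore reach its first city in time to follow the restricted schedule with delay $\Delta$. This preserves precedence and capacity constraints. For IGNORE-dd, we have $t\ge s+a$ and $d(o,l)\le R$, so a delay of $\Delta+R$ suffices.

Finally, if $a\ge\alpha Z^{r=0}$ and $\Delta>0$, then $(1+\alpha)\Delta\le(Z^*-a)+\alpha Z^{r=0}\le Z^*$. □

## 3. Lower Bounds

### 3.1. Value of Advanced Information

Our main result shows that the loss $\Delta$ in Theorem 1 cannot be avoided.

**Theorem 2.** *Let $L,T,a$ be integers with $1\le L\le T$ and $0\le a<T$. Consider either of the following settings, without capacity constraints.*

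*(i) The number of servers is any $m\ge1$, the space is $\mathbb R_+$, the requests are chains of unrestricted length, and service is shared or dedicated.*

*(ii) The number of servers is sufficiently large in terms of $T$, the space is a suitable finite star, the requests are two-city chains, and service is dedicated, with or without abandonment.*

*There is a finite family of instances with notice $a$, each satisfying*

$$
Z^*\le T,\qquad L-1\le Z^{r=0}\le L,\qquad R\le\tfrac12,
$$

*such that every randomized online algorithm $A$ has, on some instance of the family,*

$$
\mathbb E[Z^A]\ge T+\min\{L,\,T-a\}-4.
$$

Before the proof, we record the consequences for competitive ratios.

**Corollary 1.** *Let $m\ge1$ and $\alpha\ge0$. For routing with precedence constraints under either service rule, PAH-G-dd is $(2-\alpha/(1+\alpha))$-competitive at notice level $\alpha$. No deterministic or randomized algorithm has a smaller ratio, even on the half-line.*

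**Corollary 2.** *Consider the uncapacitated dial-a-ride problem on general metric spaces at notice level $\alpha\ge0$. For every $m$, IGNORE-dd has cost at most $(2-\alpha/(1+\alpha))Z^*+R$. If $c<2-\alpha/(1+\alpha)$ and $C\ge0$, then for all sufficiently large $m$ no randomized algorithm guarantees $\mathbb E[Z^A]\le cZ^*+CR$.*

**Proof of Corollaries 1 and 2.** The upper bounds follow from Theorem 1. For the lower bounds, apply Theorem 2 with $a=\lceil\alpha L\rceil$ and $T=a+L$. Then $a\ge\alpha Z^{r=0}$. For fixed $C\ge0$ and large $L$, every algorithm has an instance on which

$$
\frac{\mathbb E[Z^A]-CR}{Z^*}\ge\frac{a+2L-4-C/2}{a+L}.
$$

As $L\to\infty$, the right side tends to $(2+\alpha)/(1+\alpha)=2-\alpha/(1+\alpha)$. □

### 3.2. Definition of a Gadget

We divide time into unit periods, with period $e$ running from time $e$ to time $e+1$.

**Definition 1.** Let $\mathcal B$ be a finite set of at least two *actions*, let $\kappa>1$, and let $M$ be a positive integer. A *$(\mathcal B,\kappa,M)$-gadget* assigns to each action a fleet schedule of duration 1 that starts and ends at $o$. It assigns to each nonempty $I\subseteq\mathcal B$ a finite nonempty set $W_I$ of requests, without release dates. These must have the following properties.

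**(G1)** If $i\in I$, the schedule of action $i$ serves every request of $W_I$, each by a single server.

**(G2)** Every motion of the fleet is assigned numbers $w_i(e)\ge0$, called the *work* on action $i$ in period $e$. They depend only on the motion up to time $e+1$ and satisfy $\sum_{i\in\mathcal B}w_i(e)\le\kappa$.

**(G3)** Let $0\le r<F\le M$ be integers, and suppose that a motion serves all of $W_I$ within $[r,F)$. Whenever $I$ is split into two disjoint parts, one of which may be empty, at least one part receives total work at least 1 in periods $r,\dots,F-1$.

The essential property is (G3). It says, for example, that half of one action and half of another do not suffice.

**Lemma 1.** *For all $\mathcal B,\kappa,M$ and every $m\ge1$, there is a gadget on $\mathbb R_+$ whose requests are chains. It is valid under both service rules.*

**Lemma 2.** *For all $\mathcal B,\kappa,M$ and every sufficiently large $m$, there is a gadget on a finite star whose requests are two-city chains. It is valid under dedicated service.*

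These lemmas are proved in §4.

### 3.3. The Hard Instances

Each instance offers one schedule of length $L$ that would serve everything in the absence of release dates. It also offers many candidate schedules of length $T$, which are ruled out gradually.

Put

$$
N=T-a,\qquad b=2N,\qquad \kappa=1+\frac1{2T},\qquad M=2T.
$$

A *candidate* is a sequence $c\in\{1,\dots,b\}^N$. We take a gadget with the following actions:

- $(\star,s)$ for $s=0,\dots,L-1$;
- $(c,s)$ for each candidate $c$ and $s=0,\dots,T-1$.

There is one instance for each candidate $u$. Let $G_j$ be the set of candidates that agree with $u$ in their first $j$ entries, so that $G_0\supseteq\dots\supseteq G_N=\{u\}$.

For $r=0,\dots,T-1$, *batch $r$* has release date $r$. It is the union of the sets $W_I$ over all $I$ consisting of

- one action $(\star,s)$, and
- for each $c\in G_{(r-a)^+}$, one action $(c,s_c)$ with $s_c\ge r$.

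By (G1), performing $(u,s)$ in period $s$, for $s=0,\dots,T-1$, serves every batch at or after its release date. Hence $Z^*\le T$. Performing the $L$ actions $(\star,s)$ serves everything if release dates are ignored, so $Z^{r=0}\le L$. Every city lies on a closed route of length at most 1 through $o$, so $R\le1/2$.

Now fix a motion and a positive integer $F\le M$. For a set $G$ of candidates, define

$$
X(G,s,r)=\sum_{c\in G}\sum_{e=r}^{F-1}w_{(c,s)}(e),\qquad
\lambda(r)=\min\Big\{1,\ \min_{0\le s<L}\sum_{e=r}^{F-1}w_{(\star,s)}(e)\Big\}.
$$

We say that $G$ *covers* $r$ if $X(G,s,r)\ge1$ for all $s$ with $r\le s<T$. Every set covers $T$ vacuously. If $G$ covers $r$, so does every superset of $G$.

**Lemma 3.** *Suppose that the motion serves batch $r$ within $[r,F)$, and let $j=(r-a)^+$. If $G\subseteq G_j$ does not cover $r$, then*

$$
X(G_j\setminus G,s,r)\ge1-\lambda(r)\qquad\text{for } r\le s<T.
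$$

*In particular, if $G_j$ does not cover $r$, then $\lambda(r)=1$.*

**Proof.** We may assume that $\lambda(r)<1$. Choose $s_\star$ attaining the inner minimum in $\lambda(r)$, and choose $s'\ge r$ with $X(G,s',r)<1$. Let

$$
I'=\{(c,s'):c\in G\},\qquad I''=\{(\star,s_\star)\}\cup\{(c,s):c\in G_j\setminus G\}.
$$

Batch $r$ contains $W_{I'\cup I''}$, and $I'$ receives work less than 1. By (G3), $\lambda(r)+X(G_j\setminus G,s,r)\ge1$. The last assertion is the case $G=G_j$. □

**Proof of Theorem 2.** Use Lemma 1 in setting (i) and Lemma 2 in setting (ii).

We first bound $Z^{r=0}$ from below. Take an optimal motion without release dates, and let $F=\lfloor Z^{r=0}\rfloor+1\le M$. By Lemma 3, either $G_0$ covers 0 or $\lambda(0)=1$. In both cases the total work is at least $L$. Thus $F\ge L/\kappa>L-1$, which gives $Z^{r=0}\ge L-1$.

Next, consider the motion of an online algorithm, and let $F=\lfloor Z^A\rfloor+1$. The last batch is released at time $T-1$, so $F\ge T$. Define

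$$
\Lambda=\sum_{e=0}^{N-1}\ \sum_{c\in G_{e+1}}\ \sum_{s=0}^{T-1}w_{(c,s)}(e).
$$

This is the work that correctly anticipates the next entry of $u$. We claim that, for every $u$ and every outcome of the algorithm's random choices,

$$
\kappa F\ge T+\min\{L,N\}-1-\Lambda. \tag{2}
$$

This is clear if $F>M$, so assume that $F\le M$. Because $G_j\subseteq G_{e+1}$ for $e<j$, the total work on the actions of candidates in $G_j$ before period $j$ is at most $\Lambda$.

*Case 1: $G_N$ covers every $r$.* Then the actions of $u$ receive work at least $T$. Hence $\kappa(F-N)\ge T-\Lambda$, and (2) follows.

Outside Case 1, let $k$ be the smallest index such that $G_k$ fails to cover some $r$. Let $r$ be the largest value that $G_k$ does not cover, and put $j=(r-a)^+$. Then $G_k$ covers $r+1$.

*Case 2: $j\ge k$.* The set $G_j\subseteq G_k$ does not cover $r$, so $\lambda(r)=1$ by Lemma 3. From period $r$ on, the $\star$-actions receive work at least $L$, and the actions of $G_k$ receive work at least $T-r-1$. Hence $\kappa(F-r)\ge L+T-r-1$, and (2) follows.

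*Case 3: $j<k$.* By the choice of $k$, the set $G_j$ covers 0, so $X(G_j,s,0)\ge1$ for every $s$. For $s>r$, Lemma 3 gives more:

$$
X(G_j,s,0)\ge X(G_k,s,r+1)+X(G_j\setminus G_k,s,r)\ge2-\lambda(r).
$$

The actions of $G_j$ therefore receive work at least $T+(1-\lambda(r))(T-r-1)$, of which at most $\Lambda$ precedes period $j$. The $\star$-actions receive work at least $\lambda(r)L$ from period $r\ge j$ on. Since $r\le a+j$,

$$
\kappa(F-j)\ge T-\Lambda+\min\{L,\,T-r-1\}\ge T-\Lambda+\min\{L,\,N-j-1\}.
$$

Adding $\kappa j\ge j$ gives (2).

Finally, choose $u$ uniformly at random. The batches disclosed before time $e+1$ depend only on $u_1,\dots,u_e$. These entries and the algorithm's random choices determine the motion up to time $e+1$, and hence the work in period $e$. Given them, each candidate belongs to $G_{e+1}$ with probability at most $1/b$. Thus $\mathbb E[\Lambda]\le N\kappa/b\le1$.

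Write $Y=T+\min\{L,N\}$, so that $2\le Y\le2T$. By (2),

$$
\mathbb E[Z^A]\ge\mathbb E[F]-1\ge(Y-2)\Big(1-\frac1{2T}\Big)-1\ge Y-4.
$$

This holds on average over $u$, and therefore for some fixed $u$. □

**Remark 1.** The proof allows the algorithm to know $L$, $T$, $a$, and the entire family of instances. Only $u$ is hidden.

## 4. Construction of the Gadgets

Throughout this section, $B=|\mathcal B|$.

### 4.1. Chains on the Half-Line for Arbitrary $m$

We first prove a statement about words and then translate words into routes. We use the following classical inequality.

**Theorem 3 (Loomis and Whitney 1949).** *Let $n\ge2$, let $V\subseteq\mathbb Z^n$ be finite, and let $\pi_k$ delete the $k$th coordinate. Then $|V|^{n-1}\le\prod_{k=1}^n|\pi_k(V)|$.*

We say that a word $y$ *escapes* a word $z$ if $y$ is not a subsequence of $z$.

**Lemma 4.** *If $y_t$ escapes $z_t$ for $t=1,\dots,h$, then $y_1\cdots y_h$ escapes $z_1\cdots z_h$.*

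**Proof.** Suppose that there is an embedding. By induction on $t$, all of $y_t$ is placed after $z_1\cdots z_{t-1}$, and so its last letter is placed after $z_t$. For $t=h$ this is impossible. □

Our alphabet is $\Sigma=\{0,\dots,p-1\}^n$. For a nonempty word $y$, let $\operatorname{run}_k(y)$ be the number of maximal strictly increasing runs in the sequence of $k$th coordinates of its letters. This quantity is subadditive under concatenation. Let $P_k$ be a word that lists $\Sigma$ once, in nondecreasing order of the $k$th coordinate. Each run embeds in one copy of $P_k$, so

$$
\operatorname{run}_k(y)\le K\quad\Longrightarrow\quad y\text{ is a subsequence of }P_k^K. \tag{3}
$$

The next lemma shows that a word as long as $H$ copies of the alphabet can be escaped with about $H$ runs in total over all coordinates.

**Lemma 5.** *Let $n\ge2$ and $H\ge1$ be integers, and let $p=(nH)^n$. Every word $z$ of length at most $H|\Sigma|$ is escaped by a word $y$ with*

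$$
\sum_{k=1}^n\operatorname{run}_k(y)\le H+2n+1.
$$

**Proof.** Cut $z$ into $p$ consecutive, possibly empty, pieces $z_0,\dots,z_{p-1}$, each of length at most $Hp^{n-1}$. Let $S_t$ be the set of letters in $z_t$. Since $H<p$, we have $S_t\ne\Sigma$.

An *axis line* is a set of $p$ letters that agree in all coordinates but one. Let $V_t$ be the set of letters all $n$ of whose axis lines lie in $S_t$. Parallel lines are disjoint, so $|\pi_k(V_t)|\le|S_t|/p\le Hp^{n-2}$. By Theorem 3,

$$
|V_t|/|\Sigma|\le(H/p)^{n/(n-1)}.
$$

Choose $x\in\Sigma$ uniformly at random, and let $x_t=x+(t,\dots,t)\bmod p$. We define a letter $y_t\notin S_t$ as follows.

- If $x_t\notin S_t$, take $y_t=x_t$.
- If $x_t\in S_t\setminus V_t$, change one coordinate of $x_t$ so as to leave $S_t$.
- If $x_t\in V_t$, take any letter outside $S_t$. This changes at most $n$ coordinates.

By Lemma 4, $y=y_0\cdots y_{p-1}$ escapes $z$. Each $x_t$ is uniform, so the expected total number of changed coordinates is at most

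$$
p\Big(\frac Hp+n\Big(\frac Hp\Big)^{n/(n-1)}\Big)=H+n\Big(\frac{H^n}{p}\Big)^{1/(n-1)}\le H+1.
$$

Fix an $x$ for which there are at most $H+1$ changes.

In each coordinate, $x_0\cdots x_{p-1}$ has at most two runs. Changing one entry of a sequence adds at most one run, because deleting an entry adds none and inserting an entry adds at most one. The total number of runs is thus at most $2n+H+1$. □

**Proof of Lemma 1.** Let $n=Bm$, and index the coordinates by pairs $(i,v)$ of an action and a server. Choose an integer $K\ge1$ with $(2n+3)/(mK)\le\kappa-1$, and set

$$
H=mK+2,\quad p=(nH)^n,\quad \sigma=p^n,\quad D=m+mK(2\sigma+m),\quad \ell=\frac1{K\sigma(D+2\sigma)}.
$$

*Requests and schedules.* Divide $[0,\sigma\ell]$ into $\sigma$ intervals of length $\ell$, one for each letter. In each interval, mark $D+1$ equally spaced points, including the endpoints. The chain of a letter consists of $D$ passes through all its marked points, in alternating directions. The chain of a word is the concatenation of the chains of its letters.

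A server can leave $o$, traverse the chain of a letter, and return within time $(D+2\sigma)\ell=1/(K\sigma)$. In action $i$, server $v$ does this for each letter of $P_{(i,v)}^K$ in turn, which takes at most one time unit.

Let $W_I$ consist of the chains of all nonempty words $y$ such that

$$
\text{for every }i\in I\text{ there is a server }v\text{ with }\operatorname{run}_{(i,v)}(y)\le K. \tag{4}
$$

Such words have length at most $Kp$, and all one-letter words qualify. Hence $W_I$ is finite and nonempty. Property (G1) follows from (3).

*Reading a word from a motion.* Let $\Gamma_x(t)$ be the total distance that the servers travel inside the interval of letter $x$ up to time $t$. We *record* $x$ whenever $\Gamma_x$ first reaches a positive multiple of $(D-m)\ell$. Let $z^e$ be the word recorded during $(e,e+1]$, with simultaneous records in a fixed order. The fleet travels at most $m$ in one period, so

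$$
|z^e|\le\frac{m}{(D-m)\ell}+\sigma=mK\sigma\,\frac{D+2\sigma}{D-m}+\sigma=H\sigma.
$$

Consider the time during which one pass of the chain of $x$ is served, possibly by several servers. A server that visits $h$ marked points in this time crosses at least $h-1$ gaps between them. Together the servers cross at least $D+1-m$ gaps, each of length $\ell/D$. The $D$ passes occupy time intervals with disjoint interiors. Hence, if service of the chain of $x$ begins at $t_0$ and ends at $t_1$, then $\Gamma_x(t_1)-\Gamma_x(t_0)\ge(D-m)\ell$, and $x$ is recorded during $(t_0,t_1]$. It follows that

$$
\text{if the chain of }y\text{ is served within }[r,F),\text{ then }y\text{ is a subsequence of }z^r\cdots z^{F-1}. \tag{5}
$$

*Work.* By a fixed rule, choose a word $y^e$ that escapes $z^e$ as in Lemma 5. Define

$$
w_i(e)=\frac1{mK}\sum_{v=1}^m\operatorname{run}_{(i,v)}(y^e).
$$

Then $\sum_iw_i(e)\le(mK+2n+3)/(mK)\le\kappa$, which proves (G2).

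Suppose that $W_I$ is served within $[r,F)$. By Lemma 4, the word $y=y^r\cdots y^{F-1}$ escapes $z^r\cdots z^{F-1}$. By (5), it must violate (4). Thus some $i\in I$ satisfies

$$
K<\operatorname{run}_{(i,v)}(y)\le\sum_{e=r}^{F-1}\operatorname{run}_{(i,v)}(y^e)\qquad\text{for every }v.
$$

Summing over $v$ shows that action $i$ alone receives work greater than 1. This implies (G3). □

### 4.2. Origin-Destination Pairs for Large $m$

Here we use the orthogonal decomposition of Hoeffding and of Efron and Stein.

**Theorem 4 (see O'Donnell 2014, §8.3).** *Let $\Omega$ be a finite product probability space, with inner product $\langle f,f'\rangle=\mathbb E[ff']$. Every real function $f$ on $\Omega$ has a decomposition $f=\sum_Jf_J$, indexed by sets of coordinates, such that*

$$
\mathbb E[f\mid x_{\mathcal K}]=\sum_{J\subseteq\mathcal K}f_J
$$

*for every set $\mathcal K$ of coordinates. For any two functions $f,f'$, we have $\langle f_J,f'_{J'}\rangle=0$ whenever $J\ne J'$.*

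**Proof of Lemma 2.** Choose $\theta\in(0,1)$ with $(1+\theta)/(1-\theta)\le\kappa$. Then choose an integer $g\ge3$ so large that

$$
(1+4g^{-2})(1+g^{-6})\le1+\theta,\qquad
\frac2{\sqrt g}+\frac{1+2M^2(2B+5)}g<\theta^2. \tag{6}
$$

Let $m\ge g^7$, and put $p=\lfloor m/g\rfloor$ and $\nu=gp$. Then $p\ge g^6$ and $\nu\le m\le(1+g^{-6})\nu$.

*Requests and schedules.* Let $\Omega$ be the set of matrices with rows indexed by $\mathcal B$, with $g$ columns, and with entries in $\{1,\dots,p\}$. Give $\Omega$ the uniform measure $\mu$ and a fixed linear order. The metric space is a star with center $o$, leaf set $\Omega$, and edges of length $p/(2|\Omega|)$.

The *tours of action $i$* are the $\nu$ sets $\{x\in\Omega:x_{ik}=s\}$, for $1\le k\le g$ and $1\le s\le p$. Each tour has measure $1/p$, and two distinct tours meet in a set of measure at most $p^{-2}$. In action $i$, each of its tours is given to its own server, which visits those leaves in increasing order. This takes one time unit.

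Let $W_I$ contain a request from $x$ to $y$ whenever $x<y$ and the two matrices agree in at least one position of each row $i\in I$. This set is finite and nonempty, and (G1) holds.

*Work.* Let $S_{v,e}$ be the set of leaves that server $v$ visits during $[e,e+1)$. Then $\mu(S_{v,e})\le1/p$. We say that such a set $S$ *follows* a tour $\tau$ if $\mu(S\mid\tau)\ge g^{-2}$.

By inclusion-exclusion, the sum of $\mu(S\mid\tau)$ over any $h$ distinct tours is at most $1+h^2/p$. Taking $h=2g^2$ shows that $S$ follows fewer than $2g^2$ tours. Consequently,

$$
\sum_{\tau\text{ followed by }S}\mu(S\mid\tau)\le1+4g^{-2}\le2,\qquad
\sum_{\text{all }\tau}\mu(S\mid\tau)\le Bg. \tag{7}
$$

The second inequality holds because each leaf lies in exactly $Bg$ tours. Define

$$
w_i(e)=\frac1{(1-\theta)\nu}\sum_{v=1}^m\ \sum_{\substack{\tau\text{ of action }i\\ \text{followed by }S_{v,e}}}\mu(S_{v,e}\mid\tau).
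$$

Property (G2) follows from (6) and (7).

To prove (G3), split $I$ into parts $I'$ and $I''$, and suppose that each receives work less than 1 in periods $r,\dots,F-1$. We find a request of $W_I$ whose two cities are not visited by a common server in these periods.

*A random request.* Choose one position independently and uniformly in each row $i\in I$, and let $\mathcal K$ be the set of chosen positions. Draw $x$ uniformly from $\Omega$. Let $y$ agree with $x$ on $\mathcal K$ and have independent uniform entries elsewhere. The chosen position in row $i$ and its entry specify a tour $\tau_i$ that contains both $x$ and $y$. The tours $\tau_i$ are independent, and each is uniform among the $\nu$ tours of its action.

Given $\mathcal K$ and $x_{\mathcal K}$, the matrices $x$ and $y$ are independent. Theorem 4 therefore gives

$$
\mathbb E[f(x)f'(y)]=\sum_J\Pr(J\subseteq\mathcal K)\,\langle f_J,f'_J\rangle,\qquad\text{where }\Pr(J\subseteq\mathcal K)\le g^{-|J|}. \tag{8}
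$$

For a tour $\tau$, let $U_\tau$ be the union of the sets $S_{v,e}$, with $r\le e<F$, that follow $\tau$. Define the events

$$
E'=\{x\notin U_{\tau_i}\text{ for all }i\in I'\},\qquad E''=\{y\notin U_{\tau_i}\text{ for all }i\in I''\}.
$$

Given $\tau_i$, the matrix $x$ is uniform on $\tau_i$. Hence $\Pr(x\in U_{\tau_i})\le(1-\theta)\sum_{e=r}^{F-1}w_i(e)$, and the same holds for $y$. By the union bound, $\Pr(E')\ge\theta$ and $\Pr(E'')\ge\theta$.

*Step 1: $E'$ and $E''$ are nearly independent.* Let $\mathcal K'$ and $\mathcal K''$ be the parts of $\mathcal K$ in the rows of $I'$ and $I''$. Put

$$
\phi'=\Pr(E'\mid\mathcal K,x_{\mathcal K}),\qquad \psi'=\Pr(E'\mid\mathcal K',x_{\mathcal K'}),
$$

and define $\phi''$ and $\psi''$ in the same way from $E''$ and $\mathcal K''$.

For fixed $\mathcal K'$, the indicator of $E'$ is a function $f$ of $x$ alone. The difference $\phi'-\psi'$ is the sum of the $f_J$ with $J\subseteq\mathcal K$ and $J\not\subseteq\mathcal K'$. Given $\mathcal K'$, a set $J\not\subseteq\mathcal K'$ lies in $\mathcal K$ with probability at most $1/g$. By orthogonality, $\mathbb E[(\phi'-\psi')^2]\le1/g$. The same bound holds for $\phi''-\psi''$. All four variables lie in $[0,1]$, and $\psi'$ and $\psi''$ are independent. Therefore

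$$
\Pr(E'\cap E'')=\mathbb E[\phi'\phi'']\ge\mathbb E[\psi'\psi'']-\frac2{\sqrt g}\ge\theta^2-\frac2{\sqrt g}. \tag{9}
$$

*Step 2: On $E'\cap E''$, a given server rarely visits both cities.* Fix $S=S_{v,e}$ and $S'=S_{v,e'}$ with $r\le e,e'<F$, and let $Q$ be the event that $x\in S$ and $y\in S'$. Let $\mathcal T$ be the set of tours of the actions in $I$, and let $\mathcal T_0\subseteq\mathcal T$ consist of those followed by both $S$ and $S'$. Write $\beta_\tau=\mu(S\mid\tau)\mu(S'\mid\tau)$.

Apply (8) to the indicators of $S$ and $S'$. The empty set contributes at most $p^{-2}$. A single position in a row of $I$ has $\Pr(J\subseteq\mathcal K)=1/g$, and its inner product is at most $1/p$ times the sum of $\beta_\tau$ over the $p$ tours at that position. Other single positions contribute nothing. By the Cauchy-Schwarz inequality, the sets with $|J|\ge2$ contribute at most $g^{-2}p^{-1}=1/(g\nu)$. Since $p^{-2}\le1/(g\nu)$,

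$$
\Pr(Q)\le\frac1\nu\sum_{\tau\in\mathcal T}\beta_\tau+\frac2{g\nu}
\le\frac1\nu\sum_{\tau\in\mathcal T_0}\beta_\tau+\frac{2B+2}{g\nu}. \tag{10}
$$

The last step uses (7) and the bound $\beta_\tau\le g^{-2}(\mu(S\mid\tau)+\mu(S'\mid\tau))$ for $\tau\in\mathcal T\setminus\mathcal T_0$.

Now condition on $\tau_i=\tau$ for some $\tau\in\mathcal T_0$. This fixes one common entry of $x$ and $y$, and (8) applies to the remaining positions. The empty set contributes $\beta_\tau$. The other sets contribute at most $\sqrt{\beta_\tau}/g$ in absolute value. Hence

$$
\Pr(Q\mid\tau_i=\tau)\ge\beta_\tau-\sqrt{\beta_\tau}/g.
$$

By (7) and Cauchy-Schwarz, $\sum_{\tau\in\mathcal T_0}\sqrt{\beta_\tau}\le2$. Two given distinct tours are both chosen with probability at most $\nu^{-2}$, and $|\mathcal T_0|^2\nu^{-2}\le4g^4\nu^{-2}\le1/(g\nu)$. Inclusion-exclusion now gives

$$
\Pr(Q\text{ and some }\tau_i\in\mathcal T_0)\ge\frac1\nu\sum_{\tau\in\mathcal T_0}\beta_\tau-\frac3{g\nu}. \tag{11}
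$$

If $Q$ occurs and $\tau_i\in\mathcal T_0$, then both $x$ and $y$ lie in $U_{\tau_i}$, so $E'$ or $E''$ fails. Subtracting (11) from (10), we obtain

$$
\Pr(Q\cap E'\cap E'')\le\frac{2B+5}{g\nu}. \tag{12}
$$

*Step 3: An unserved request.* There are at most $mM^2\le2\nu M^2$ triples $(v,e,e')$, and $\Pr(x=y)\le1/p\le1/g$. By (6), (9), and (12), there is an outcome in which $x\ne y$ and no server visits both $x$ and $y$ during $[r,F)$. These matrices agree somewhere in every row of $I$. The request from the smaller to the larger therefore belongs to $W_I$, and it is not served. This proves (G3). □

## 5. Conclusion

With precedence constraints, the guarantee $2-\alpha/(1+\alpha)$ cannot be improved for any notice level or fleet size, even by a randomized algorithm on the half-line. For large uncapacitated fleets without transfers, pickup-and-delivery requests already force the same ratio in the limit. In both cases the obstacle is the one behind Theorem 1: the dispatcher can do no better than to start the right schedule late, or to wait for the last release date and then serve everything.

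Two questions remain. First, our instances are extremely large, and they need either long requests or many servers. We have not determined the optimal ratio when both the fleet and the number of cities per request are bounded, or for single-city requests with any fleet. Second, the construction in §4.2 places many passengers in one vehicle. It would be useful to know the exact value of notice for dial-a-ride fleets of small capacity.
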